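# EXACT MEAN INTEGRATED $L_q$ ERROR

Claude

*Autonomous unpublished manuscript*

The exact mean integrated squared error formula of Marron and Wand, for Gaussian-based kernel estimators of normal mixture densities, is extended to the mean integrated $q$th power error. There is a finite closed form when $q$ is an even integer, and a double integral for every $q\ge1$. For fixed kernel order and fixed rational $q\ge1$, including $q=1$, we prove that this error can be computed deterministically to $b$ binary places. The time is polynomial in $b$, the logarithm of the sample size, the length of the rational parameters, and a bound $\Gamma$ on the window width and on the absolute means, standard deviations and reciprocal standard deviations of the mixture. For even $q$ the dependence on $\Gamma$ can be dropped. For every other $q\in[1,\infty]$, including the supremum norm, evaluation without a bound on $\Gamma$ is #P-hard.

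*Key words and phrases.* Computational complexity, Gaussian-based kernel, kernel estimator, mean integrated absolute error, normal mixture.

**1. Introduction.** Exact calculation shows how a density estimator behaves at a given sample size, with no Monte Carlo error and no asymptotic remainder. For kernel estimators it has been developed mainly for the mean integrated squared error (MISE), which splits into a variance and a squared bias. Other criteria do not split in this way. The mean integrated absolute error from $n$ observations is, on its face, an $(n+1)$-fold integral of a nonsmooth function.

Fryer (1976) and Deheuvels (1977) found the MISE for a normal density and the Gaussian kernel. Marron and Wand (1992, Theorem 2.1) did so for all normal mixtures and Gaussian-based kernels of all orders. Later formulae cover several dimensions and derivatives [Wand and Jones (1993), Chacón, Duong and Wand (2011)], polynomial and trapezoid kernels [Hansen (2005)], and distribution functions [Oryshchenko (2016)]. All of these concern squared error. For absolute error there is an extensive theory of inequalities and asymptotics [Devroye and Györfi (1985), Hall and Wand (1988)].

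At the end of their introduction, Marron and Wand named the $L_1$ and $L_\infty$ norms as cases for which they had no counterpart of their result. We are not aware of a later solution. This paper determines how far their theorem extends to other norms.

Section 2 gives exact expressions for the mean integrated $q$th power error. The case $q=2$ is the theorem of Marron and Wand. These expressions are obtained by classical devices.

An exact expression is of little use unless it can be evaluated. The MISE formula gives any desired number of digits at a cost that barely grows with $n$. Our main result, in Section 3, is that for every fixed rational $q\ge1$, fixed kernel and fixed rational mixture, and for bounded window widths, the cost is likewise polynomial in the number of digits, in $\log n$ and in the length of the window width. The theorem is also uniform over mixtures, with polynomial dependence on their scale parameters.

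Section 4 shows that this last dependence is unavoidable, under a standard complexity assumption. Polynomial time evaluation over all rational normal mixtures, which the MISE formula provides, is then possible if and only if $q$ is an even integer. In particular it is impossible for $L_1$ and for $L_\infty$. All proofs are collected in Section 5.

**2. Exact $L_q$ error for normal mixture densities.** Write $\phi$ for the standard normal density, $\phi_\sigma(x)=\sigma^{-1}\phi(x/\sigma)$, and $\phi_\sigma^{(s)}$ for the $s$th derivative of $\phi_\sigma$. The observations $X_1,\dots,X_n$ are independent with density

$$f(x)=\sum_{l=1}^k w_l\phi_{\sigma_l}(x-\mu_l),\qquad w_l>0,\quad\sum_l w_l=1. \tag{2.1}$$

The kernel is the Gaussian-based kernel of order $2r$ of Wand and Schucany (1990),

$$K=\sum_{s=0}^{r-1}\frac{(-1)^s}{2^ss!}\phi^{(2s)}. \tag{2.2}$$

With $K_h(x)=h^{-1}K(x/h)$, the estimator is $f_n(x)=n^{-1}\sum_iK_h(x-X_i)$. We study

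$$M_q(h)=E\int|f_n-f|^q\quad(1\le q<\infty),\qquad M_\infty(h)=E\sup_x|f_n(x)-f(x)|.$$

Thus $M_2$ is the MISE and $M_1$ is the mean integrated absolute error.

Let $R$ be the polynomial $K/\phi$, let $\mathrm{He}_{2s}=\phi^{(2s)}/\phi$, and let $\xi$ be standard normal. For $j\ge1$ put

$$a_{js}=\frac{(2\pi)^{(1-j)/2}}{j^{s+1/2}(2s)!}\,E\{R(\xi/\sqrt j)^j\,\mathrm{He}_{2s}(\xi)\},$$

$$m_j(x)=\sum_{l=1}^k\sum_{s=0}^{j(r-1)}w_l\,a_{js}\,h^{2s+1-j}\,\phi^{(2s)}_{(\sigma_l^2+h^2/j)^{1/2}}(x-\mu_l). \tag{2.3}$$

The expectation in $a_{js}$ is a rational number, obtained from the normal moments.

THEOREM 2.1. *Let $f$ and $K$ be given by* (2.1) *and* (2.2), *and let $n\ge1$ and $h>0$.*

(i) *If $q$ is a positive even integer, then*

$$M_q(h)=\sum_{d=0}^q\binom nd\sum_{j_0,\dots,j_d}\frac{(-1)^{j_0}\,q!}{j_0!\cdots j_d!\;n^{q-j_0}}\int f^{j_0}m_{j_1}\cdots m_{j_d},$$

*where the inner sum is over $j_0\ge0$ and $j_1,\dots,j_d\ge1$ with total $q$. On inserting* (2.1) *and* (2.3), *each integral becomes a finite sum of terms given by*

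$$\int\prod_{i=1}^{p}\phi_{\tau_i}^{(2s_i)}(x-\nu_i)\,dx=\Big(\prod_{i=1}^p\frac{\partial^{2s_i}}{\partial\nu_i^{2s_i}}\Big)\frac{(2\pi)^{(1-p)/2}}{S^{1/2}\prod_i\tau_i}\exp\Big\{-\frac1{2S}\sum_{i<i'}\frac{(\nu_i-\nu_{i'})^2}{\tau_i^2\tau_{i'}^2}\Big\}, \tag{2.4}$$

*with $p\le q$ and $S=\sum_i\tau_i^{-2}$.*

(ii) *For every real $q\ge1$ and every integer $d>q/2$,*

$$M_q(h)=\frac1{C_{q,d}}\int_{-\infty}^\infty\int_0^\infty\Big\{\sum_{j=-d}^d(-1)^j\binom{2d}{d+j}\chi(jt,x)\Big\}\frac{dt}{t^{1+q}}\,dx,$$

*where $C_{q,d}=\int_0^\infty(2-2\cos t)^d\,t^{-1-q}\,dt$ and*

$$\chi(t,x)=e^{-itf(x)}\Big\{1+\sum_{j\ge1}\frac{(it/n)^j}{j!}m_j(x)\Big\}^n.$$

In particular,

$$M_1(h)=\frac2\pi\int_{-\infty}^\infty\int_0^\infty\frac{1-\operatorname{Re}\chi(t,x)}{t^2}\,dt\,dx.$$

For $q=2$, part (i) reads $n^{-1}\int m_2+(1-n^{-1})\int m_1^2-2\int fm_1+\int f^2$. These are the four terms of Marron and Wand's formula.

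Integrals of Gaussian products such as (2.4) are well known; see Aldershof, Marron, Park and Wand (1995). Nielsen (2019) used such integrals for integer norms of nonrandom mixtures. The representation of absolute moments by characteristic functions is also classical; see von Bahr (1965) and Cho (2015).

**3. Evaluation to arbitrary accuracy.** From now on $h$ and the mixture parameters are rational. The *input length* is the total number of binary digits in $n$, $h$ and all the $w_l,\mu_l,\sigma_l$. The sample size therefore contributes only about $\log_2n$. To *evaluate a number to $b$ places* is to produce a rational number within $2^{-b}$ of it. Time is counted in bit operations.

For fixed $r$ and fixed even $q$, Theorem 2.1(i) has $O(k^q)$ elementary terms. It evaluates $M_q(h)$ in time polynomial in $b$ and the input length.

Part (ii) gives no such bound by itself. Its integrand oscillates and decays only like a power of $t$, so direct truncation requires a range of $t$ that is exponential in $b$. The next theorem overcomes this. Put

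$$\Gamma=\max_{1\le l\le k}\max\{h,\ |\mu_l|,\ \sigma_l,\ 1/\sigma_l\}.$$

THEOREM 3.1. *Fix $r\ge1$ and a rational $q\ge1$. There is a deterministic algorithm which, given $n$, a rational $h>0$, a rational normal mixture* (2.1) *and $b$, evaluates $M_q(h)$ to $b$ places in time polynomial in $b$, the input length and $\Gamma$.*

Note that $\Gamma$ involves neither $n$ nor $1/h$. For each of the fifteen test densities of Marron and Wand, and for $h\le1$, it is a constant. The theorem covers all values of $nh$, whether a typical window holds almost no observations or very many.

The algorithm separates the observations according to whether they fall in a densely or a sparsely sampled region. The contribution of the first kind can be described by a short Fourier series. There are few observations of the second kind, and their contribution is analytic except at sums of critical values of the kernel and of its value at a truncation point.

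The efficient treatment of analytic functions by polynomial approximation is standard in the complexity theory of real functions [Ko (1991)]. Korzeń and Jaroszewicz (2014) use piecewise Chebyshev interpolation to convolve densities numerically. The work here lies in proving that polynomially many pieces suffice, uniformly in $n$ and $h$. The exponents in our bounds are large and depend on $r$, and we make no claim about practical running time.

**4. The special role of even exponents.** The MISE formula handles a component of standard deviation $2^{-1000}$ at a cost that reflects only the length of that number. Theorem 3.1 does not. The reason is the following result.

Recall that #P is the class of counting problems associated with NP, and that FP is the class of functions computable in polynomial time. We use the theorem of Valiant (1979) that computing the permanent of a 0–1 matrix is #P-complete.

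THEOREM 4.1. *Fix $r\ge1$ and a number $q\in[1,\infty]$ that is not an even integer. The problem of evaluating $M_q(1)$ to $b$ places, for a given rational normal mixture, is* #P*-hard under polynomial time Turing reductions. This holds even when $n$ and $b$ are written in unary.*

Combining this with Theorem 2.1(i) gives:

COROLLARY 4.1. *Assume* FP $\ne$ #P, *and fix $r\ge1$ and $q\in[1,\infty]$. Then $M_q(h)$ can be evaluated to $b$ places for all rational $h$ and all rational normal mixtures, in time polynomial in $b$ and the input length, if and only if $q$ is an even integer.*

The assumption follows from P $\ne$ NP. Since $\log_2\Gamma$ is at most the input length, the corollary shows that $\Gamma$ cannot be replaced by $\log\Gamma$ in Theorem 3.1 unless $q$ is even.

Related hardness results are known for odd absolute moments of quadratic polynomials in random signs [see De and Servedio (2013)] and for the total variation distance between product distributions [Bhattacharyya et al. (2024)]. Even exponents are also the exception in the equimeasurability theorem of Rudin (1976). In the present problem the data are univariate and identically distributed, and the same density both generates the data and serves as the target. We add to it a narrow spike, whose height acts as a threshold for $f_n(0)$.

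Theorem 4.1 uses very narrow components and high accuracy, so it does not rule out rough approximation. We leave open whether Theorem 3.1 holds for $q=\infty$.

**5. Proofs.** Throughout, $c$ and $C$ denote positive constants that depend only on $q$ and $r$ and may change from line to line.

PROOF OF THEOREM 2.1. We have

$$\phi^j=(2\pi)^{(1-j)/2}j^{-1/2}\phi_{1/\sqrt j},\qquad \phi^{(2s)}_{1/\sqrt j}(x)=j^s\,\mathrm{He}_{2s}(\sqrt j\,x)\,\phi_{1/\sqrt j}(x).$$

Expanding the even polynomial $R(x)^j$ in the orthogonal polynomials $\mathrm{He}_{2s}(\sqrt j\,x)$ gives $K^j=\sum_sa_{js}\phi^{(2s)}_{1/\sqrt j}$. Rescaling and convolving with $f$, we obtain

$$E\{K_h(x-X_1)^j\}=m_j(x).$$

For (i), expand $\{-f(x)+n^{-1}\sum_iK_h(x-X_i)\}^q$ by the multinomial theorem. Group the terms by the number $d$ of observations that have a positive exponent, take expectations and integrate. Identity (2.4) follows by completing the square when all $s_i=0$, and then differentiating under the integral.

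For (ii), the boundedness of $K$ shows that $\chi(t,x)=E\exp[it\{f_n(x)-f(x)\}]$. For real $y$,

$$C_{q,d}|y|^q=\int_0^\infty(2-2\cos ty)^d\frac{dt}{t^{1+q}},\qquad(2-2\cos ty)^d=\sum_{j=-d}^d(-1)^j\binom{2d}{d+j}e^{ijty}.$$

Set $y=f_n(x)-f(x)$ and apply Tonelli's theorem. □

PROOF OF THEOREM 3.1. Let $N$ be the sum of $b$, the input length, $\lceil\Gamma\rceil$ and a sufficiently large integer constant. Then $n\le2^N$ and $2^{-N}\le h\le N$. We write "poly" for a quantity bounded by $N^C$. A quantity is *negligible* if its modulus is at most $e^{-cN^2}$; it remains so after multiplication by $2^{CN}$.

We use two standard tools.

(A) Suppose a function is holomorphic and bounded by $B$ on a disc centred at the midpoint of an interval, with radius equal to the length of the interval. Then its Chebyshev interpolant of degree $Q\ge2$ has error at most $4B2^{-Q}$ on the interval. Errors in the values at the nodes are magnified by at most $C\log Q$. [See Trefethen (2013), Theorems 8.2 and 15.2.]

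(B) Let $G$ be a piecewise polynomial and let $R_1,R_2$ be polynomials, all with rational data. The integral of $G(R_1(u))R_2(u)$ over a rational interval can be evaluated to $Q$ places in time polynomial in $Q$ and the length of the data. Indeed, the real points where $R_1$ crosses a knot of $G$ can be located in polynomial time by Sturm sequences and bisection, and between them the integrand is a polynomial.

*Step 1: Truncation and cells.* The variables $U_i=(x-X_i)/h$ have density $g_x(u)=hf(x-hu)$. Put

$$T(x)=\sum_{i=1}^nK(U_i)-nhf(x),$$

so that $M_q(h)=(nh)^{-q}\int E|T(x)|^q\,dx$. Since $(nh)^{-q}\le2^{qN}$, it suffices to compute the integral with negligible error. We have $|T|\le2^{CN}$ and $E|T|\le nh(|K_h|*f+f)$. Since $\Gamma\le N$, the range $|x|>3N^2$ contributes negligibly.

Let $\ell=N^{-6}$. Divide the $x$-range $[-3N^2,3N^2]$ and the $u$-range $[-N,N]$ into cells of length $\ell$. For real $x,u$ in these ranges and complex $x',u'$,

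$$\Big|\frac{g_{x'}(u')}{g_x(u)}-1\Big|\le\frac12\qquad\text{if }|x'-x|\le2\ell,\ |u'-u|\le2\ell. \tag{5.1}$$

This holds because the exponent of each normal component changes by at most $CN^5\ell$, and the weights are positive.

There are polynomially many $x$-cells, so it suffices to treat one of them. Call it $J$, let $x_0$ be its midpoint, and let $\mathcal D$ be the complex disc $|x-x_0|\le\ell$. For a $u$-cell $I$ with midpoint $u_I$, put

$$\lambda_I=n\ell\,g_{x_0}(u_I),\qquad\kappa_I=\phi(u_I).$$

Both quantities change by at most a constant factor between neighbouring cells.

*Step 2: Sparse and dense observations.* Let $\Lambda\ge2$ be a power of $N$, to be chosen in Step 3. Compute each $\lambda_I$ to within 1, and *mark* $I$ if the computed value exceeds $\Lambda$. Let $L$ be the union of the unmarked cells. Let $H$ be the union of the marked cells and their neighbours. Define the entire function

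$$\vartheta=1_L*\phi_{\ell/N}.$$

On the real line $0\le\vartheta\le1$. Moreover $\vartheta$ is negligible at distance at least $\ell$ from $L$, and $1-\vartheta$ is negligible at distance at least $\ell$ from $\mathbb R\setminus L$. On marked cells $1-\vartheta\ge1/3$. For complex $u$,

$$|\vartheta(u)|\le\exp\{N^{14}(\operatorname{Im}u)^2/2\}. \tag{5.2}$$

Independently label each observation with $|U_i|\le N$ as *sparse* with probability $\vartheta(U_i)$. Call an observation *dense* if it is not sparse and $U_i\in H$. The corresponding subdensities are

$$\alpha_x=g_x\,\vartheta\,1_{[-N,N]},\qquad\beta_x=g_x(1-\vartheta)1_H.$$

Discard all other observations. This changes $E|T(x)|^q$ negligibly, because $K(u)$ is negligible for $|u|>N-1$, while $1-\vartheta(u)$ is negligible for $|u|\le N-1$, $u\notin H$.

Put $e(x)=n\int K\beta_x$ and $d(x)=e(x)-nhf(x)$. What remains of $T(x)$ is $Z+V+d(x)$, where

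$$Z=\sum_{\text{dense}}K(U_i)-e(x),\qquad V=\sum_{\text{sparse}}K(U_i).$$

Let $\nu$ be the number of sparse observations. There are $2N^7$ cells, and those in or adjacent to $L$ have $\lambda_I\le C\Lambda$. Hence $E\nu\le CN^7\Lambda$ for $x\in J$. Since $Ee^\nu\le e^{2E\nu}$, the probability that $\nu$ exceeds $\nu_0=\min(n,N^8\Lambda)$ is negligible.

For $0\le j\le n$ define

$$F_j(x,y)=\int\Big|y+\sum_{i=1}^jK(u_i)\Big|^q\prod_{i=1}^j\alpha_x(u_i)\,du_i,$$

$$\chi_j(t,x)=\binom nj e^{-ite(x)}\Big\{1-\int\alpha_x+\int(e^{itK}-1)\beta_x\Big\}^{n-j}. \tag{5.3}$$

By independence, for continuous $G$,

$$E\{e^{itZ}G(V);\nu=j\}=\chi_j(t,x)\int G\Big(\sum_{i=1}^jK(u_i)\Big)\prod_{i=1}^j\alpha_x(u_i)\,du_i. \tag{5.4}$$

If no cell is marked, then $Z=0$, and up to a negligible error

$$E|T(x)|^q=\sum_{j\le\nu_0}\chi_j(0,x)F_j(x,d(x)). \tag{5.5}$$

*Step 3: The dense sum.* Suppose some cell is marked. Let $I$ maximize $\lambda_I\kappa_I^2$ among the marked cells. Compute a power of two, $s$, within a factor 2 of $\lambda_I^{1/2}\kappa_I$. Marked cells have $\lambda_I\ge\Lambda-1\ge1$, so $e^{-N^2}\le s\le2^{CN}$.

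There is an integer $a$, depending on $r$ but not on $\Lambda$, with the following three properties.

(a) $|K|\le N^as$ on the complex disc of radius $\ell$ about the midpoint of each cell of $H$.

(b) $n\int K^2|\beta_x|\le N^{2a}s^2$ for $x\in\mathcal D$.

(c) For $x\in J$, the image under $K$ of the measure $n\beta_x(u)\,du$ dominates $N^{-a}\lambda_I$ times the uniform distribution on an interval of length at least $N^{-a}\kappa_I$.

For (a) and (b), note that every cell $I'\subset H$ has $\kappa_{I'}\le Cs$ and $\lambda_{I'}\kappa_{I'}^2\le Cs^2$. Also $|K|\le CN^{2r-2}\kappa_{I'}$ on the disc of radius $\ell$ about $u_{I'}$. Now use (5.1) and sum over cells.

For (c), write $K'=P\phi$, where $P$ is a fixed polynomial of degree $2r-1$. Among $2r$ equal open subintervals of $I$, one contains no real part of a zero of $P$. On its middle third,

$$c\,\ell^{2r-1}\kappa_I\le|K'|\le CN^{2r-1}\kappa_I,\qquad n\beta_x\ge\lambda_I/(6\ell).$$

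A change of variable gives (c).

Now choose

$$\Lambda=N^{a+2},\qquad W=N^{a+2}s,\qquad m_0=N^{3a+3},\qquad t_m=\frac{\pi m}{2W}.$$

By (a), (b) and Bernstein's inequality, $\Pr(|Z|>W)$ is negligible.

For $x\in J$, the braces in (5.3) contain the Fourier transform of a nonnegative measure of mass $1-\int\alpha_x$. Using (c) and $1-|\sin y|/|y|\ge c\min(1,y^2)$, and summing by the binomial theorem, we get

$$\sum_{j=0}^n|\chi_j(t,x)|\Big(\int\alpha_x\Big)^j\le\exp\{-cN^{-a}\min(\Lambda,\ N^{-2a}t^2s^2)\}. \tag{5.6}$$

This is negligible for $t=t_m$, uniformly over $|m|>m_0$.

For real $y$, expand $z\mapsto|z+y|^q$ on $[-W,W]$ in a cosine series:

$$|z+y|^q=\sum_{m\in\mathbb Z}A_m(y)e^{it_m(z+W)},\qquad A_m(y)=\frac1{2W}\int_{-W}^W|z+y|^q\cos\{t_m(z+W)\}\,dz.$$

The derivative of $|z+y|^q$ is monotone. Two integrations by parts therefore give $|A_m(y)|\le CW(W+|y|)^{q-1}m^{-2}$ for $m\ne0$. For all real $z$ the sum of the series is bounded by $(W+|y|)^q$.

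Substitute $z=Z$ and $y=V+d(x)$, both of modulus at most $2^{CN}$, and take expectations using (5.4). The events $|Z|>W$ and $\nu>\nu_0$ contribute negligibly. By (5.6), so do the terms with $|m|>m_0$. Thus, with negligible error uniformly on $J$,

$$E|T(x)|^q=\sum_{j\le\nu_0}\int_{-W}^Wp_j(x,z)\,F_j(x,z+d(x))\,dz, \tag{5.7}$$

where

$$p_j(x,z)=\frac1{2W}\sum_{|m|\le m_0}e^{it_mW}\chi_j(t_m,x)\cos\{t_m(z+W)\}.$$

*Step 4: Dependence on $x$.* Let $x\in\mathcal D$, $j\le\nu_0$ and $t=t_m$ with $|m|\le m_0$. (Take $t=0$ if no cell is marked.) Write the braces in (5.3) as $1+\zeta+\zeta'$, with $\zeta=ite(x)/n$. Then

$$|\zeta'|\le\int|\alpha_x|+\frac{t^2}2\int K^2|\beta_x|,\qquad|\zeta|^2\le t^2\int K^2|\beta_x|\int|\beta_x|.$$

By (5.1), (b) and the bound on $E\nu$, both are at most $\mathrm{poly}/n$. Since $|(1+\zeta)e^{-\zeta}|\le e^{|\zeta|^2/2}$ and $|e^{-\zeta}|\le2e^{|\zeta|^2/2}$,

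$$|\chi_j(t,x)|\le n^je^{j|\zeta|}\exp(n|\zeta|^2/2+2n|\zeta'|)\le2^{\mathrm{poly}}.$$

Hence $p_j$ is holomorphic and bounded by $2^{\mathrm{poly}}$ for $x\in\mathcal D$ and complex $|z|\le2W$. By (5.1), the same holds on $\mathcal D$ for $d(x)$, and for $F_j(x,y)$ uniformly over real $|y|\le2^{CN}$.

At real arguments, $d$, $\chi_j$ and $p_j$ can be evaluated to polynomially many places in polynomial time. The integrals that define them are computed cell by cell using (A); the required bounds are (5.1), (5.2) and (a), the last of which gives $|tK|\le\mathrm{poly}$. The power in (5.3) is computed by repeated squaring. Its base has modulus at most 1, so this costs only $O(\log n)$ extra places.

*Step 5: The sparse sum.* Fix a real $x\in J$ and write $F_j(y)$ for $F_j(x,y)$. Let $\mathcal C$ consist of $0$, $K(N)$ and the values of $K$ at the real zeros of $P$. Define

$$\Sigma_0=\{0\},\qquad\Sigma_j=\{y-v:\ y\in\Sigma_{j-1},\ v\in\mathcal C\}.$$

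The set $\Sigma_j$ has at most $(j+1)^{2r+1}$ elements. We prove the following, with $\theta=cN^{-7}$.

*Claim.* For real $y\notin\Sigma_j$, the function $\eta\mapsto F_j(y+\eta)$ extends holomorphically to $|\eta|<\theta\operatorname{dist}(y,\Sigma_j)$. The extension is bounded by $C^{j+1}(|y|+j\|K\|_\infty)^q$.

Cut $[-N,N]$ at the real zeros of $P$ into branches on which $K$ is strictly monotone. The image of each branch is an interval with endpoints in $\mathcal C$. For a given branch, let $\omega$ and $\bar\omega$ be the densities of the images of $\alpha_x$ and $g_x$ under $K$. We first show that, at each interior point $v_0=K(u_0)$ of the image with $v_0\notin\mathcal C$,

$$\omega\text{ extends holomorphically to }|v-v_0|<\theta\operatorname{dist}(v_0,\mathcal C),\text{ with }|\omega|\le C\bar\omega(v_0). \tag{5.8}$$

Let $\rho(u_0)$ be the smaller of 1 and the distance from $u_0$ to the complex zeros $z_i$ of $P$. Put $\delta=cN^{-7}\rho(u_0)$, with $c$ small. From

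$$K''(u)/K'(u)=\sum_i(u-z_i)^{-1}-u$$

we get $|K'(u)/K'(u_0)-1|\le1/2$ on the disc $|u-u_0|\le\delta$. So $K$ is injective on this disc, and its image contains the disc of radius $\delta|K'(u_0)|/2$ about $v_0$. By (5.1) and (5.2), $|g_x\vartheta|\le Cg_x(u_0)$ on $|u-u_0|\le\delta$.

Since $\omega=\pm(g_x\vartheta/K')\circ K^{-1}$, assertion (5.8) now follows from

$$\operatorname{dist}(K(u),\mathcal C)\le C\rho(u)|K'(u)|,\qquad u\in\mathbb R.$$

This inequality holds near each real zero of $P$ by Taylor's theorem. It holds for large $|u|$ because $0\in\mathcal C$ and $K/K'\to0$. It holds on the remaining compact set by continuity.

We prove the claim by induction on $j$. It is clear for $F_0(y)=|y|^q$. For $j\ge1$,

$$F_j(y)=\int F_{j-1}(y+K(u))\,\alpha_x(u)\,du=\sum_{\text{branches}}\int F_{j-1}(y+v)\,\omega(v)\,dv. \tag{5.9}$$

Fix $y$ with $D=\operatorname{dist}(y,\Sigma_j)>0$, and put

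$$d_1(v)=\operatorname{dist}(v,\mathcal C),\qquad d_2(v)=\operatorname{dist}(y+v,\Sigma_{j-1}),\qquad\gamma=\frac{d_1}{d_1+d_2}.$$

The triangle inequality gives $d_1+d_2\ge D$, so $\gamma$ is Lipschitz with $|\gamma'|\le1/D$ almost everywhere. Also $\gamma$ vanishes at the endpoints of each image interval. For real $|\eta|<\theta D$, the map $v\mapsto v-\eta\gamma(v)$ is therefore a bi-Lipschitz bijection of that interval. Changing variables,

$$F_j(y+\eta)=\sum_{\text{branches}}\int F_{j-1}\big(y+v+\eta\{1-\gamma(v)\}\big)\,\omega\big(v-\eta\gamma(v)\big)\,\{1-\eta\gamma'(v)\}\,dv.$$

For complex $|\eta|<\theta D$ and almost every $v$, we have $|\eta\gamma|<\theta d_1$ and $|\eta(1-\gamma)|<\theta d_2$. By (5.8) and the induction hypothesis, the integrand is holomorphic in $\eta$. Its modulus is at most a constant, independent of $j$, times $C^j(|y|+j\|K\|_\infty)^q\bar\omega(v)$. The functions $\bar\omega$ have total integral at most 1, and the claim follows.

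*Step 6: The computation.* All the polynomial bounds above are now fixed. Let the working precision $Q$ be a sufficiently high power of $N$. Choose an integer $B\le2^{CN}$ larger than $W+\sup_J|d|+1$, taking $W=0$ if no cell is marked. Put

$$B_j=B+(\nu_0-j)\lceil\|K\|_\infty+1\rceil.$$

For real $x\in J$ and $j\le\nu_0$, the function $F_j(x,\cdot)$ has supremum and Lipschitz constant at most $2^{CN}$ on $[-B_0,B_0]$. For a given such $x$, we construct piecewise polynomial approximations $\tilde F_j$ on $[-B_j,B_j]$, successively for $j=0,\dots,\nu_0$.

Bisect $[-B_j,B_j]$ repeatedly. Stop at an interval of length at most $2^{-Q}$. Otherwise let $D$ be the distance from its midpoint to $\Sigma_j$. Stop if its length is at most $\theta D/2$, and continue if its length exceeds $\theta D$. Either decision is allowed in between, so $\Sigma_j$ is needed only to polynomially many places. At each level at most $C|\Sigma_j|/\theta$ intervals are bisected. The final partition therefore has polynomial size.

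On the intervals of length at most $2^{-Q}$, use the value of $F_j$ at the midpoint. On the others, use Chebyshev interpolation of degree $Q$. By the claim and (A), exact node values would give error at most $2^{\mathrm{poly}-Q}$, where this polynomial does not depend on $Q$.

For $j=0$ the node values are computed directly, since $q$ is rational. For $j\ge1$ use the first integral in (5.9). First replace $K$ and $\alpha_x$ on each cell by rational polynomial approximations, using (A) and the Lipschitz bound for $F_{j-1}$. Then replace $F_{j-1}$ by $\tilde F_{j-1}$ and apply (B). With the replacements made in this order, jumps of $\tilde F_{j-1}$ do no harm. Round the results at each stage, so that their lengths stay polynomial.

Since $\int\alpha_x\le1$, the uniform errors satisfy

$$\varepsilon_j\le C\log Q\,(\varepsilon_{j-1}+2^{\mathrm{poly}-Q}),\qquad\text{so that}\qquad\varepsilon_j\le(C\log Q)^{\nu_0+1}2^{\mathrm{poly}-Q}.$$

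By the choice of $Q$, this is smaller than any prescribed $2^{-\mathrm{poly}}$.

Finally, consider (5.7). By Step 4 and (A), we can compute polynomials $\tilde d(x)$ and $\tilde p_j(x,z)$ that approximate $d$ and $p_j$ to any prescribed accuracy $2^{-\mathrm{poly}}$. Substitute them in (5.7). Next interpolate $F_j(x,y)$ in $x$ at the Chebyshev nodes of $J$; by Step 4 the error is equally small, uniformly in $|y|\le B$. At each node use the function $\tilde F_j$ just constructed. All factors are bounded by $2^{\mathrm{poly}}$, so the total error can be made negligible.

The integral of (5.7) over $J$ has become a linear combination of polynomially many integrals

$$\int_Jx^i\int_{-W}^Wz^{i'}\,\tilde F(z+\tilde d(x))\,dz\,dx,$$

with $\tilde F$ piecewise polynomial. Substitute $y=z+\tilde d(x)$ and expand $(y-\tilde d(x))^{i'}$. The inner integral becomes a sum of piecewise polynomials evaluated at $\tilde d(x)\pm W$, with coefficients polynomial in $x$. Tool (B) completes the computation. Formula (5.5) is handled in the same way, without the inner integral. □

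For Theorem 4.1 we need two lemmas. When $q<\infty$, put $m=\lceil q\rceil+2$ and

$$\Theta(s)=\int\{|s\phi(u)-\phi(0)|^q-\phi(0)^q\}\,du,\qquad G_y(t)=y^q\,\Theta(t/y).$$

When $q=\infty$, put $G_y(t)=(t-y)_+$.

LEMMA 5.1. *Let $y_1,\dots,y_k\in[1/2,3/4]$, $t\in[1/4,1]$ and $\varepsilon\in(0,1)$ be rational. Let $Y$ be the mean of $n$ independent uniform draws from the list $y_1,\dots,y_k$. One evaluation of $M_q(1)$, with input length and number of places polynomial in the length of these data, yields in polynomial time a number within $\varepsilon$ of*

$$E\,G_Y(t)+At.$$

*The number $A$ does not depend on $t$, and $A=0$ if $q=\infty$.*

PROOF. Let $\sigma$ be a small power of $1/2$. The kernel is Lipschitz, tends to 0 at infinity and satisfies $K(0)\ge\phi(0)$. By bisection we can find rational $\mu_l>0$ with

$$|K(\mu_l)-\phi(0)y_l|\le\sigma.$$

Since $y_l\le3/4$, these satisfy $\mu_l\ge c$. Put

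$$g=\frac1k\sum_{l=1}^k\phi_\sigma(\cdot-\mu_l),\qquad\psi_t(x)=w\,\phi_{w/t}(x)=t\,\phi(tx/w).$$

Thus $\psi_t$ is a normal component of weight $w$ and height $t\phi(0)$. Note that $g(0)\le C\sigma$.

*The case $q<\infty$.* Take $w=\sigma^{2m}$ and $f=(1-w)g+\psi_t$. Generate each $X_i$ by drawing a uniform label $l_i$ and then a point from that component of $g$; with probability $w$, replace the point by a draw from $\psi_t/w$. Set $Y=n^{-1}\sum_iy_{l_i}$.

Let $\tilde f_n$ be the estimator obtained by moving all the replaced points to 0. Its law does not depend on $t$, and $E\int|f_n-\tilde f_n|\le Cw^2$. The random function $D=\tilde f_n-(1-w)g$ is bounded by $C/\sigma$ and has Lipschitz constant at most $C/\sigma^2$. Since $f-\tilde f_n=\psi_t-D$, the substitution $x=wu/t$ gives

$$M_q(1)=E\int|D|^q+\frac wt\,E\int\big\{|t\phi(u)-D(wu/t)|^q-|D(wu/t)|^q\big\}\,du+O(\sigma^{1-q}w^2).$$

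Replacing $D(wu/t)$ by $D(0)$ changes the integrand by at most $C\sigma^{1-q}\min\{\phi(u),w|u|/\sigma^2\}$. Bounding the minimum by the geometric mean shows that the integral changes by $O(\sigma^{-q}w^{1/2})$.

Next, $|D(0)|\le C$ and $E|D(0)-\phi(0)Y|\le C\sigma$. By the same argument, replacing $D(0)$ by $\phi(0)Y$ changes the expected integral by $O(\sigma^{1/2})$. The integral is then $G_Y(t)$. Hence

$$\frac tw\,M_q(1)=At+E\,G_Y(t)+O(\sigma^{1/2}),\qquad A=w^{-1}E\int|D|^q.$$

*The case $q=\infty$.* Take $w=\sigma^3$, $\tau=\sigma^{-2}$ and

$$f(x)=(1-2w)g(x)+\psi_{\tau+t}(x)+\psi_\tau(x+1/\sigma).$$

Now put $D=f_n-(1-2w)g$, which satisfies the same supremum and Lipschitz bounds as before. Each spike is $O(\sigma)$ at distance more than $w$ from its centre. Outside these two neighbourhoods $|f-f_n|\le C/\sigma$, which is much smaller than $\tau\phi(0)$. Within each of them $D$ varies by $O(\sigma)$. Also $f-f_n\ge-C$ everywhere. Therefore

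$$\sup|f-f_n|=\max\{(\tau+t)\phi(0)-D(0),\ \tau\phi(0)-D(-1/\sigma)\}+O(\sigma).$$

Coupling as before, $E|D(0)-\phi(0)Y|\le C\sigma$ and $E|D(-1/\sigma)|\le C\sigma$. It follows that

$$M_\infty(1)/\phi(0)-\tau=E(t-Y)_++O(\sigma).$$

In both cases it suffices to take $\sigma$ of order $\varepsilon^2$, with a small enough constant. All the numbers involved then have polynomial length. □

LEMMA 5.2. *Suppose $1\le q<\infty$ is not an even integer. Then $\Theta$ is infinitely differentiable on $(0,\infty)\setminus\{1\}$, and*

$$|\Theta^{(m)}(s)|\le C|s-1|^{-m},\qquad s\in[1/3,2]\setminus\{1\}.$$

*On at least one side of 1, for all $s$ sufficiently close to 1,*

$$|\Theta^{(m)}(s)|\ge c|s-1|^{q+1/2-m}.$$

PROOF. We omit the constant factor $\phi(0)^q$. With $\Xi(z)=|e^z-1|^q-1$,

$$\Theta(e^a)=\sqrt2\int_0^\infty\Xi(a-v)\,v^{-1/2}\,dv=\sqrt2\int_{-\infty}^a\Xi(z)(a-z)^{-1/2}\,dz.$$

For each $i$, and for $z\ne0$ bounded above, $\Xi^{(i)}(z)=O\{e^z(1+|z|^{-i})\}$. For $a<0$, differentiate the first integral directly.

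Near a point $a_0>0$, split $\Xi$ using a smooth cutoff that is 0 below $a_0/4$ and 1 above $a_0/2$, with $i$th derivative $O(a_0^{-i})$. For the part supported above $a_0/4$, differentiate the first integral. For the other part, differentiate the second.

In each case the $i$th derivative is $O(|a|^{-i})$ for bounded $a\ne0$. This proves smoothness and the upper bound.

If $q$ is not an integer and $s<1$, then

$$\Theta^{(m)}(s)=(-1)^mq(q-1)\cdots(q-m+1)\int e^{-mu^2/2}(1-se^{-u^2/2})^{q-m}\,du.$$

The coefficient is nonzero and the integrand is positive. Restricting the integral to $u^2\le1-s$ gives the lower bound.

If $q$ is an odd integer, use $|z|^q=2z_+^q-z^q$. For $s=e^a>1$ this shows that $\Theta(s)$ is a polynomial in $s$ of degree $q$ plus

$$2\sqrt{2a}\int_{-1}^1\{e^{a(1-v^2)}-1\}^q\,dv.$$

The last expression is $(s-1)^{q+1/2}$ times a function that is analytic and nonzero at $s=1$. Since $q+1/2$ is not an integer, the lower bound follows. □

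PROOF OF THEOREM 4.1. Take an $n\times n$ matrix of zeros and ones with $k\ge1$ nonzero entries. If the $l$th nonzero entry is in position $(i,j)$, put

$$a_l=(n+1)^{i-1}+(n+1)^{n+j-1}.$$

Let $a_*=\sum_{i=0}^{2n-1}(n+1)^i$. No carries occur in base $n+1$ when $n$ of the $a_l$ are added, with repetitions allowed. Such a sum therefore equals $a_*$ exactly when the chosen entries occupy each row and each column once.

Put

$$y_l=\frac12+\frac{a_l}{4(n+1)^{2n}},\qquad\Delta=\frac1{4n(n+1)^{2n}},\qquad y_*=\frac12+a_*\Delta,$$

and let $Y$ be as in Lemma 5.1. Both $Y$ and $y_*$ lie in $[1/2,3/4]\cap(1/2+\Delta\mathbb Z)$. The probability $\pi_*=\Pr(Y=y_*)$ is $n!\,k^{-n}$ times the permanent. By Valiant's theorem, it suffices to find $\pi_*$ to within $k^{-n}/4$.

If $q=\infty$, then

$$E\{G_Y(y_*+\Delta)-2G_Y(y_*)+G_Y(y_*-\Delta)\}=\Delta\pi_*.$$

Three applications of Lemma 5.1, with $\varepsilon=\Delta k^{-n}/16$, complete the reduction.

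Suppose $q<\infty$. Let $\iota=1$ if the lower bound in Lemma 5.2 holds to the right of 1, and $\iota=-1$ otherwise. For small rational $\delta\le\Delta/(2m+2)$ define

$$\nabla G=\sum_{i=0}^m(-1)^i\binom mi G\big(y_*+\iota(i+1)\delta\big).$$

The nodes lie in $[1/4,1]$, and $\nabla$ annihilates linear functions. If $G$ is smooth between the extreme nodes, then $|\nabla G|=\delta^m|G^{(m)}(t)|$ at some intermediate point $t$. Lemma 5.2 therefore gives

$$|\nabla G_{y_*}|\ge c\,\delta^{q+1/2},\qquad|\nabla G_y|\le C(\delta/\Delta)^m$$

for every possible value $y\ne y_*$ of $Y$. Since $m\ge q+2$,

$$\Big|\frac{\nabla(E\,G_Y)}{\nabla G_{y_*}}-\pi_*\Big|\le C\delta\Delta^{-m}.$$

Apply Lemma 5.1 at the $m+1$ nodes, with the same $\varepsilon$ each time. The term $At$ cancels, so we obtain the numerator to within $2^m\varepsilon$. The same lemma, applied to the list consisting of $y_*$ alone, gives the denominator to the same accuracy.

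Take $\delta=c\Delta^mk^{-n}$ and $\varepsilon=c\delta^mk^{-n}$, with a sufficiently small rational constant $c$. The computed ratio is then within $k^{-n}/4$ of $\pi_*$. Both $\delta$ and $\varepsilon$ have length $O(n\log(n+1))$, so the reduction runs in polynomial time. □
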